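\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\cost}{cost}

\title{Recovering networks of moving devices\\ from asynchronous range measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moving device can be localised from ranges taken one at a time by linearizing the quadratic range equations. Linearization needs extra measurements, and it makes no use of ranges between two moving devices. This leaves open which measurements really determine the trajectories.

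We study this question for $n$ devices in $\R^D$, $D=2,3$, whose trajectories are polynomial or bandlimited with $K$ coefficients per coordinate. For $K\ge 12n$, we give a counting condition that is necessary and sufficient for unique recovery. For $K\ge300$ and any $n$, the same count with constant margins is sufficient.

As applications, we find the sampling rates at which a network can be localised, and show that $DKn+1$ ranges can suffice while fewer never do. In space, about $3n/2$ links are enough, half of what a static network needs.
\end{abstract}

\section{Introduction}
A moving device usually measures one distance at a time, so its position cannot be found by lateration. It can be found if the trajectory has the form $Cf(t)$, where $f$ is a known basis of $K$ functions and $C$ is an unknown $D\times K$ matrix. Pacholska et al.~\cite{relax,source} proved this by treating $C^\top C$ as a separate unknown. If the $m$-th anchor is used $k_m$ times, their linear system recovers $C$ when
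\begin{equation}\label{eq:linear}
\sum_m \min(k_m,K)\ge (D+1)K \quad\text{and}\quad \sum_m k_m\ge (D+2)K-1 .
\end{equation}

What this linearization costs, a question raised in \cite{source}, depends on when the quadratic problem itself has a unique solution. The gap is widest for a network of devices. A range between devices $u$ and $v$ involves $C_u^\top C_v$, which appears in no other pair, so after linearization it carries no information. Yet most devices in a swarm may never see an anchor. Tabaghi, Dokmani\'c and Vetterli \cite{kedm} formulated the problem for networks, gave a semidefinite relaxation, and found numerically that motion reduces the number of distances needed at each instant. We know of no earlier condition that decides uniqueness. The general result of \cite{ggu}, that one measurement more than the number of unknowns suffices, requires all measurements to be generic in one irreducible family. It therefore does not apply when the measured pairs are prescribed.

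For static points this is the subject of rigidity theory. In the plane, counting decides whether there are finitely many solutions \cite{laman} and, together with connectivity, whether there is only one \cite{jj}. In space the count fails, and a more involved characterisation of rigidity was proved only recently \cite{jt}. Counts do work for rigid bodies joined by bars \cite{tay,cjw}, which corresponds to devices that already know the shapes of their paths. We show that a count also works when the paths are unknown, both in the plane and in space.

Section~\ref{sec:problem} sets up the problem. In Section~\ref{sec:long} we prove the exact condition for $K\ge12n$, the regime of a fixed network observed for a long time. We use it to find the cost of linearization and the admissible sampling rates. In Section~\ref{sec:large} we remove the dependence on $n$ at the price of constant margins, and give schedules with the least possible number of measurements.

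We borrow Hendrickson's argument for necessity \cite{hendrickson}, the stress arguments of Connelly \cite{connelly} and of Gortler, Healy and Thurston \cite{ght}, and the use of matroid theorems to choose generic rows \cite{rado,lovasz,whiteley}. The main new tool is Lemma~\ref{lem:two}: two links either add substantially to the rank or are determined up to a common orthogonal map. Our results concern identifiability without noise; we do not give a recovery algorithm.

\section{Problem statement}\label{sec:problem}
Let $D\in\{2,3\}$. There are $n$ \emph{devices} with unknown trajectories $r_v(t)=C_vf(t)$, $C_v\in\R^{D\times K}$, and finitely many static \emph{anchors} at known positions. For a pair $e=uv$ of devices or anchors we write $r_e=r_u-r_v$. We observe
\begin{equation}\label{eq:meas}
b_i=\|r_{e_i}(t_i)\|^2,\qquad i=1,\dots,N,
\end{equation}
where the pairs $e_i$ and times $t_i$ are known, and each pair contains a device. A measured pair is a \emph{link}. The set of links is $E$, and link $e$ is measured $k_e\ge1$ times. A \emph{group} is a connected component of the graph formed by the devices and the links between them. Recovery is \emph{unique} if \eqref{eq:meas} has exactly one real solution.

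\subsection{General Assumptions}
We assume that $K\ge D$, that any $D+1$ or fewer anchors are affinely independent, and that the coefficients and times have a joint probability density. All statements hold with probability one.

The functions $f$ span either the polynomials of degree at most $d=K-1$ or, for odd $K$, the trigonometric polynomials of degree at most $d/2$. In the second case we take $\tan(t/2)$ as the new time variable and multiply all positions by $h(t)=(1+t^2)^{d/2}$. In the first case we put $h=1$. In both cases we may then assume that $r_v\in\F^D$, where $\F$ is the space of polynomials of degree at most $d$, and that an anchor $a$ has trajectory $r_a=ah$. Perturbations $y$ of $r$ have $y_v\in\F^D$ on devices and $y_a=0$ on anchors.

With probability one, $r$ is \emph{generic}: its coefficients satisfy no polynomial equation over the field generated by the anchor coordinates and the times. Let $\Phi$ be a polynomial map defined over that field, and let $\rk\Phi$ be the rank of its Jacobian at $r$. We use the following standard consequences of Sard's theorem \cite{hendrickson,connelly}. The rank at $r$ is maximal, and the Jacobian has the same image at all $r'$ with $\Phi(r')=\Phi(r)$. These $r'$ form a smooth manifold whose tangent spaces are the kernels of the Jacobian. In particular, there are finitely many of them if and only if $\rk\Phi=DKn$.

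\section{Long trajectories}\label{sec:long}
Measurements can be wasted in two ways. A link carries at most $2K-1$ useful measurements, because $\|r_e\|^2$ has degree at most $2d$. Moreover, measurements inside a set of devices can at best determine that set up to a rigid motion. To count these losses, we merge all anchors into one \emph{node} $o$ and regard each device as a node of its own.

\begin{definition}[Clusters]
A \emph{cluster} is a set $X$ of devices and anchors with $\nu(X)\ge2$ nodes. Its number of degrees of freedom is
\[
\varphi(X)=DK(\nu(X)-1)-\delta(X),
\]
where $\delta(X)$ is the dimension of the space of skew-symmetric $D\times D$ matrices that annihilate all differences of anchors in $X$. A family $\X$ of clusters, possibly empty or overlapping, \emph{covers} the links contained in its members. Its \emph{count} is
\[
c(\X)=\sum_{X\in\X}\varphi(X)+\sum_{e\text{ uncovered}}\min(k_e,2K-1).
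\]
\end{definition}

Thus $\delta(X)=\binom D2$ if $X$ has at most one anchor, $\delta(X)=1$ if $D=3$ and $X$ has two anchors, and $\delta(X)=0$ if $X$ has at least $D$ anchors.

\begin{theorem}[Unique recovery]\label{thm:main}
Let $K\ge12n$.
\begin{enumerate}
\item[(i)] The Jacobian of the measurements \eqref{eq:meas} has rank $\min_\X c(\X)$.
\item[(ii)] Recovery is unique if and only if every group is linked to at least $D+1$ anchors and every family $\X$ satisfies
\begin{equation}\label{eq:cond}
c(\X)\ge DKn,
\end{equation}
with strict inequality whenever $\X$ leaves a link uncovered.
\end{enumerate}
The conditions in (ii) are necessary for every $K\ge D$.
\end{theorem}

We need three lemmas, which we prove in Section~\ref{sec:tech}. The first replaces samples by whole distance functions. For $F\subseteq E$, let $\rk F$ be the rank of the map $r\mapsto(\|r_e\|^2)_{e\in F}$, whose values are polynomials in $t$.

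\begin{lemma}[Sampling times]\label{lem:times}
For some $F\subseteq E$, the Jacobian of \eqref{eq:meas} has rank $\rk F+\sum_{e\notin F}k_e$.
\end{lemma}

Now fix any $F\subseteq E$. Let $\mathcal R$ be the set of real $r'$ for which $\|r'_e\|^2=\|r_e\|^2$ identically in $t$, for all $e\in F$.

\begin{definition}[Bodies]
A cluster $X$ is \emph{rigid} if for every $r'\in\mathcal R$ there is a constant orthogonal matrix $Q$ with $r'_e=Qr_e$ for all pairs $e$ in $X$. For $D=3$, a \emph{hinge} consists of a device $v$ and two anchors linked to it in $F$, provided that no rigid cluster contains both $v$ and an anchor. The \emph{bodies} of $F$ are the maximal rigid clusters and the hinges. A link of $F$ contained in no body is \emph{loose}.
\end{definition}

\begin{lemma}[Overlaps]\label{lem:overlap}
A rigid body that contains a device $v$ and an anchor contains all anchors linked to $v$ in $F$. Two distinct nodes lie together in at most one body or loose link.
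\end{lemma}

\begin{lemma}[Structure]\label{lem:structure}
Let $K\ge12n$, let $\X$ be the family of bodies of $F$, and let $m$ be the number of loose links. Then
\[
\sum_{X\in\X}(\nu(X)-1)\le n
\qquad\text{and}\qquad
\rk F\ge\sum_{X\in\X}\varphi(X)+(2K-1)m .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Rank.} Up to a factor of two, the $i$-th row of the Jacobian is $y\mapsto r_{e_i}(t_i)^\top y_{e_i}(t_i)$. The rows of one link have rank at most $2K-1$. The rows inside a cluster $X$ depend only on the differences $y_e$ within $X$, which form a space of dimension $DK(\nu(X)-1)$. They vanish on its $\delta(X)$-dimensional subspace $y_e=\Theta r_e$ with $\Theta$ skew-symmetric. Hence the rank is at most $c(\X)$ for every $\X$, whatever the value of $K\ge D$. Conversely, take $F$ from Lemma~\ref{lem:times} and let $\X$ be its bodies. Every uncovered link is loose or lies outside $F$, so by Lemma~\ref{lem:structure} the rank is at least $c(\X)$.

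\emph{Sufficiency.} Delete the $i$-th measurement. This lowers $c(\X)$ by at most one, and only if $e_i$ is uncovered. By (i), the remaining measurements have finitely many solutions $r'$, and these do not depend on $t_i$. If the polynomials $\|r'_{e_i}\|^2$ and $\|r_{e_i}\|^2$ differ, then with probability one they differ at $t_i$. Applying this to every $i$, we see that every solution of \eqref{eq:meas} belongs to the set $\mathcal R$ defined by $F=E$.

Let $\X$ be the bodies of $E$. Lemma~\ref{lem:structure} gives $c(\X)\le\rk E\le DKn$. By hypothesis, $\X$ must then cover all links, and $\sum\varphi(X)=DKn$. The first inequality of the lemma forces $\delta(X)=0$ for every body. So every body is rigid and contains $o$, and by Lemma~\ref{lem:overlap} no two bodies share a device. Each group therefore lies in one body, together with its $D+1$ or more anchors. The matrix $Q$ of this body fixes the differences of these anchors. Hence $Q=I$ and $r'=r$.

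\emph{Necessity.} A group linked to at most $D$ anchors can be reflected in a hyperplane through them. If the Jacobian has rank less than $DKn$, in particular if \eqref{eq:cond} fails, there are infinitely many solutions. So suppose that the rank is $DKn$, and that $c(\X)=DKn$ for a family that leaves a link $e$ uncovered. We follow \cite{hendrickson}.

Keep at most $2K-1$ measurements on each link, which changes neither the solutions nor the rank. Then delete one measurement of $e$, taken at time $t$, say. The rank drops to $DKn-1$, so the remaining measurements define a smooth curve. This curve is bounded. Otherwise some nonzero $z\in\F^n$ would have $z_{e_i}(t_i)=0$ for all remaining $i$. For a nonzero vector $p\perp r_e(t)$, the perturbation $y=zp$ would then lie in the kernel of the full Jacobian.

The component of the curve through $r$ is thus a circle. The deleted measurement has nonzero derivative along this circle at $r$, so it takes the same value at another point. That point is a second solution.
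\end{proof}

\subsection{Technical proofs}\label{sec:tech}
We use Rado's theorem \cite{rado,lovasz} in the following form. If $S_1,\dots,S_N$ are nonempty subsets of a finite-dimensional vector space, the largest rank of a selection $s_i\in S_i$ is
\begin{equation}\label{eq:rado}
\min_{I\subseteq\{1,\dots,N\}}\Big(\dim\operatorname{span}\bigcup_{i\in I}S_i+N-|I|\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:times}]
Let $S_i$ be the set of values of the $i$-th row as $t_i$ varies. Minors are polynomials in the times, so almost all times attain the rank \eqref{eq:rado}. Since $S_i$ depends only on $e_i$, the minimum is attained when $I$ consists of all measurements of some set of links $F$. The span then has dimension $\rk F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
If a pair $e$ contains a device, the values of $r_e$ span $\R^D$, so $r'_e=Qr_e$ determines $Q$. Two rigid clusters sharing such a pair therefore have a rigid union. This settles the case in which both nodes are devices.

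Let a rigid body $X$ contain $v$ and an anchor $a$, and let $b$ be an anchor for which $\|r'_{vb}\|^2$ is the same for all $r'\in\mathcal R$. Expanding
\[
\|Qr_{va}+(a-b)h\|^2=\|r_{va}+(a-b)h\|^2
\]
gives $(a-b)^\top(Q-I)r_{va}=0$. So $Q$ fixes $a-b$, and $b\in X$ by maximality. This applies to every anchor linked to $v$, and to every anchor in a rigid cluster with $v$. Hence $X$ is the only body or loose link containing $v$ and $o$.

Finally, suppose that $v$ lies in no rigid cluster with an anchor. Links to $D$ anchors would determine $r_v$ up to reflection in their hyperplane, giving such a cluster. So $v$ has no anchor link, one loose anchor link, or two that form a hinge.
\end{proof}

Lemma~\ref{lem:structure} rests on two further lemmas. For a set $J$ of edges between nodes, let $\tau(J)$ be the size of a spanning forest of $J$, and put $\tau_J(C)=\tau(J\cup C)-\tau(J)$. Isolated nodes count as components of $J$. A set $C$ of links is \emph{sparse over $J$} if $2|C'|\le D\tau_J(C')$ for all $C'\subseteq C$. It is \emph{tight} if, in addition, $2|C|=D\tau_J(C)$.

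\begin{lemma}[Sparse links]\label{lem:sparse}
Let $C$ be sparse over $J$. Let $y$ range over the perturbations that are equal on all nodes of each component of $J$, and hence zero on the component of $o$. Then $(r_e^\top y_e)_{e\in C}$ ranges over all tuples of polynomials of degree at most $2d$.
\end{lemma}

\begin{proof}
It is enough to find one $r$ with this property. Let $H$ be the space of assignments $\eta$ of a vector in $\R^D$ to each component, with zero on the component of $o$. We look for static configurations $p$ and $w$, with $p_a=0$ and $w_a=a$ on anchors, such that the $2|C|$ functionals $p_e^\top\eta_e$ and $w_e^\top\eta_e$ are independent on $H$. Given these, take $r=t^dp+hw$. Then
\[
r_e^\top y_e=t^d\,(p_e^\top y_e)+h\,(w_e^\top y_e),
\]
and the expressions in brackets can be arbitrary elements of $\F$. Since $h(0)\ne0$, the spaces $t^d\F$ and $h\F$ meet in dimension one. Their sum therefore contains all polynomials of degree at most $2d$.

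For $D=2$, the set $C$ is a forest on the components, and generic $p,w$ will do. Let $D=3$. By \eqref{eq:rado}, if we place $\mu_e$ functionals $g^\top\eta_e$ with generic vectors $g$ on each link, they are independent whenever $\sum_{e\in C'}\mu_e\le3\tau_J(C')$ for all $C'\subseteq C$. This holds for $\mu\equiv2$. So it suffices to choose generic planes $\Pi_e$ and to make $p_e,w_e$ span $\Pi_e$ for every $e$.

The inequalities also hold when $\mu=3$ on one link $e_0$ and $\mu=1$ on the others, because $\lfloor 3\tau/2\rfloor+2\le3\tau$ for $\tau\ge1$. Apply this with the normals of the planes. By adding elements of $H$ to any initial $p$ and $w$, we can put $p_e,w_e$ in $\Pi_e$ for all $e\neq e_0$ and make $p_{e_0},w_{e_0}$ a basis of $\Pi_{e_0}$. A generic point of the affine space $\{(p,w):p_e,w_e\in\Pi_e\text{ for all }e\}$ thus gives a basis of every $\Pi_e$.
\end{proof}

From now on let $K\ge12$ and
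\[
\gamma=\lfloor (K-3)/4\rfloor .
\]
A \emph{system} is a map $\Phi$ whose entries are polynomials of the form $\|r_e(t)\|^2$ or $r_e(t)^\top r_{e'}(t')$, for some pairs $e,e'$ that need not be links.

\begin{lemma}[Two links]\label{lem:two}
Let $Y$ be a set of devices such that no pair used in the system $\Phi$ has exactly one end in $Y$. Let $e_1,e_2$ each have exactly one end in $Y$, and suppose that they join different pairs of nodes. Put $\Phi^+=(\Phi,\|r_{e_1}\|^2,\|r_{e_2}\|^2)$. If
\[
\rk\Phi^+<\rk\Phi+DK+\gamma,
\]
then for every real $r'$ with $\Phi^+(r')=\Phi^+(r)$ there is a constant orthogonal $Q$ with $r'_{e_1}=Qr_{e_1}$ and $r'_{e_2}=Qr_{e_2}$.
\end{lemma}

\begin{proof}
Write both pairs with the end in $Y$ first, and put $q_i=r_{e_i}$. Then $(q_1,q_2)$ is a generic element of $\F^D\times\F^D$, and it has two properties.
\begin{itemize}
\item[(P1)] No nonzero polynomial vector of degree less than $2d$ is orthogonal to both $q_1$ and $q_2$.
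\item[(P2)] No nonzero symmetric polynomial matrix $M$ of degree at most $2\gamma$ satisfies $q_1^\top Mq_1=q_2^\top Mq_2=0$.
\end{itemize}
Each says that a linear map is injective, so one example suffices. For (P1) take $(1,t^d,0)$ and $(0,1,t^d)$. For (P2) take $(1,t^\mu,0)$ and $(1,t^\mu,t^{2\mu})$ with $\mu=2\gamma+1$; note that $2\mu\le d$. The first vector forces the upper $2\times2$ block of $M$ to vanish, and the second then forces the rest. For $D=2$, drop the last coordinates.

Write $\Phi^+(r)=\sum_j\beta(r^j,r^j)$, where $r^j$ is the $j$-th spatial coordinate of $r$ and $\beta$ is symmetric and bilinear. Half the Jacobian is $Ry=\sum_j\beta(r^j,y^j)$. Define
\[
S=\{z\in\F^n:\ \beta(z,x)\in\im R\text{ for all }x\in\F^n\}.
\]
This is the analogue of the shared stress kernel of \cite{ght}. The Jacobians at $r$ and $r'$ have the same image, so each spatial coordinate of $r'-r$ lies in $S$.

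\emph{Step 1: if $z\in S$, then $\beta(z,z)=Ry$ with all $y^j\in S$.} This is a form of the linearity of Gauss fibres used in \cite{ght}; we prove it directly. Choose any $y$ with $\beta(z,z)=Ry$. Let $\omega$ be a functional that vanishes on $\im R$, and move $r$ to $r+\varepsilon\xi$ for an arbitrary perturbation $\xi$. Near a generic point, the rank of $R$ and the dimension of $S$ are constant. So $\omega$ and $z$ extend to smooth families $\omega_\varepsilon$ and $z_\varepsilon$ with the same properties. Differentiating $\omega_\varepsilon(R_\varepsilon y)=0$ and $\omega_\varepsilon(\beta(z_\varepsilon,z))=0$ at zero gives
\[
\dot\omega(Ry)+\sum_j\omega(\beta(\xi^j,y^j))=0,\qquad
\dot\omega(\beta(z,z))+\omega(\beta(\dot z,z))=0 .
\]
The last term vanishes because $z\in S$. Hence $\sum_j\omega(\beta(\xi^j,y^j))=0$ for all $\xi$ and $\omega$, which means that $y^j\in S$.

\emph{Step 2: if $z\in S$, then $z_{e_i}=\zeta^\top q_i$ for $i=1,2$, where $\zeta(t)$ is a rational vector with at most $\gamma$ poles.} We count poles with multiplicity on the Riemann sphere. If $\zeta=b/g$ in lowest terms, their number is $\max(\deg b,\deg g)$.

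The elements of $\im R$ supported on the two new entries form a space $Z$ of dimension $\rk\Phi^+-\rk\Phi\le DK+\gamma-1$. Translating $Y$ shows that $Z$ contains $\{(b^\top q_1,b^\top q_2):b\in\F^D\}$, which has dimension $DK$ by (P1). For every polynomial $x$ of degree at most $d-1$, it also contains $\beta(z,x\mathbf 1_Y)=(xz_{e_1},xz_{e_2})$. So for all $x$ in a subspace of dimension at least $d-\gamma+1$, we have
\[
xz_{e_i}=b_x^\top q_i\quad(i=1,2)\qquad\text{with } b_x\in\F^D .
\]
For two such polynomials, $x'b_x-xb_{x'}$ has degree less than $2d$ and is orthogonal to $q_1$ and $q_2$, so it is zero. Thus $\zeta=b_x/x$ does not depend on $x\neq0$. Write $\zeta=b/g$ in lowest terms, with $\ell$ poles. Each $(x,b_x)$ equals $(g,b)$ times a polynomial of degree at most $d-\ell$. Therefore $d-\gamma+1\le d-\ell+1$, that is, $\ell\le\gamma$.

\emph{Step 3: there are no poles.} By (P1), a rational vector with fewer than $2d$ poles that is orthogonal to $q_1$ and $q_2$ is zero. Since $3\gamma<2d$, the vector $\zeta=\zeta(z)$ is unique and linear in $z$. Choose $z\in S$ outside finitely many proper subspaces, so that at every point $\zeta(z)=b/g$ has the largest pole order that occurs in $\zeta(S)$.

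Take $y$ from Step 1, and let $L$ be the matrix with rows $\zeta(y^j)^\top$. The two new entries of the identity $\beta(z,z)=Ry$ read $(\zeta^\top q_i)^2=q_i^\top Lq_i$. The matrix
\[
M=g^2\big(\zeta\zeta^\top-\tfrac12(L+L^\top)\big)
\]
is polynomial of degree at most $2\gamma$, so it vanishes by (P2). But where $\zeta$ has a pole of order $\ell\ge1$, the matrix $\zeta\zeta^\top$ has one of order $2\ell$, while that of $L$ is at most $\ell$. So $\zeta$ has no poles, and all vectors in $\zeta(S)$ are constant.

Applying this to the coordinates of $r'-r$ gives $r'_{e_i}=Qq_i$ for a constant matrix $Q$. Finally, $q_i^\top(Q^\top Q-I)q_i=0$, so $Q$ is orthogonal by (P2).
\end{proof}

We now use these lemmas to assemble the bodies and loose links of $F$, one node at a time. We allow an arbitrary set of nodes, as this is needed in Section~\ref{sec:large}.

\paragraph{The graph $\Gamma$.}
Let $U$ be an ordered set of nodes, with $o$ first if $o\in U$. Each loose link within $U$ is a \emph{light} edge of $\Gamma$. For each body, we join its first node in $U$ to each of its other nodes in $U$ by a \emph{heavy} edge. By Lemma~\ref{lem:overlap}, $\Gamma$ has no parallel edges. When a heavy edge $vo$ has to be read as a pair, we take $va$ for any anchor $a$ of its body.

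For $J\subseteq\Gamma$, let $\Phi_J$ be the system consisting of
\begin{itemize}
\item $\|r_e\|^2$, for each light edge in $J$ and for both links of each hinge in $J$;
\item $r_e(t)^\top r_{e'}(t')$, for each rigid body and all pairs $e,e'$ in the part of that body spanned by its edges in $J$.
\end{itemize}
This system is constant on $\mathcal R$, so $\rk\Phi_J\le\rk F$.

The products of a rigid body form the Gram matrix of a spanning set of vectors. Their derivative therefore vanishes exactly when $y_e=\Theta r_e$ for one skew-symmetric $\Theta$. For a hinge $\{v,a,b\}$, the derivative vanishes exactly when $y_v$ is a constant multiple of $(a-b)\times r_{va}$, since this vector has degree $d$ and no zeros. In both cases, a whole body $X$ has rank $\varphi(X)$.

Translating a component of $J$ that does not contain $o$ leaves $\Phi_J$ unchanged. Hence the \emph{slack}
\[
s(J)=DK\tau(J)-\rk\Phi_J
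\]
is never negative.

\paragraph{Moves.}
We enlarge $J$ in four ways.
\begin{itemize}
\item[(a)] Add an edge inside a component. The slack does not increase.
\item[(b)] Add a heavy edge between two components. The slack increases by at most $3$ if this is the first edge of its body in $J$, and does not increase otherwise. Indeed, of the $DK$ relative translations of the two components, only those of the form $\Theta r_e$ remain in the kernel. An earlier edge of the body forces $\Theta=0$.
\item[(c)] Add a tight set $C$ of light edges. By Lemma~\ref{lem:sparse} the rank increases by $(2K-1)|C|$, so the slack increases by $|C|$.
\item[(d)] Add two edges between the same two distinct components, where either one edge is light, or the edges share a device and belong to different bodies. The slack decreases by at least $\gamma$.
\end{itemize}
To justify (d), suppose otherwise, and apply Lemma~\ref{lem:two} with $Y$ one of the two components that does not contain $o$. Both pairs are then rigid, with the same $Q$. This is impossible for a light edge or a hinge. For two rigid bodies that share a device, it makes their union rigid, contrary to maximality.

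Let $C$ be a minimal set of light edges that is not sparse over $J$, and suppose that it is not a single edge inside a component. Then $C$ can be added by a move (c) followed by a move (d). Indeed, put $\tau=\tau_J(C)$. By minimality, $C$ connects $\tau+1$ components, each meeting at least two of its edges, and
\[
D\tau+1\le 2|C|\le D\tau+2<3(\tau+1).
\]
So some component meets exactly two edges $e_1,e_2$. The rest $C'$ of $C$ is sparse, and $2|C'|\ge D(\tau-1)$, where for $D=2$ we use parity. Hence $C'$ is tight and connects the other $\tau$ components. We add $C'$, and then $e_1$ and $e_2$.

\paragraph{Assembly.}
Start with $J=\emptyset$ and visit the nodes of $U$ in order. After each visit, $J$ will consist of edges among the visited nodes, including all heavy ones. The other edges among these nodes, which we call \emph{pending}, will be sparse over $J$.

When we visit a device $v$, let $B$ be the set of heavy edges from $v$ to earlier nodes. They belong to different bodies. Let $C$ consist of the pending edges and the light edges from $v$ to earlier nodes. No edge of $B\cup C$ lies inside a component of $J$. We take the first of the following cases that applies.
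\begin{enumerate}
\item Two edges of $B$ lead to the same component. Add them by (d).
\item An edge $e\in C$ lies inside a component of $J\cup B$. It closes a cycle on the components of $J$ with one or two edges of $B$. If there are two, add one by (b). Add the remaining one together with $e$ by (d).
\item The set $C$ is not sparse over $J\cup B$. Add $B$ by (b), and then a minimal non-sparse subset of $C$ by (c) and (d).
\item Otherwise, add $B$ by (b). We call such a visit \emph{quiet}.
\end{enumerate}
In the first three cases we go on to add the rest of $B$ by (a) and (b). We then add minimal non-sparse subsets of what remains of $C$ until the remainder is sparse. Every visit that is not quiet uses move (d) at least once.

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Run the assembly on all nodes, and suppose that some visit is not quiet. Before the first move (d), only moves (b) and (c) are used. At that moment $J$ has at least two components, so $s(J)\le3\tau(J)\le3(n-1)$. But $K\ge12n$ gives $\gamma\ge3n-1$, so the move would make the slack negative.

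All visits are therefore quiet. So the heavy edges form a forest, which gives the first inequality, and the loose links are sparse over this forest. The differences $y_e$ along a forest are independent variables, so the ranks of the bodies add up to $\sum\varphi(X)$. By Lemma~\ref{lem:sparse}, the loose links add another $(2K-1)m$.
\end{proof}

\subsection{Application: Cost of Linearization and Sampling Rates}
For one device, Theorem~\ref{thm:main} reduces to a single inequality.

\begin{corollary}
Let $n=1$ and $K\ge12$. Recovery is unique if and only if at least $D+1$ anchors are used and
\[
\sum_m\min(k_m,2K-1)\ge DK+1 .
\]
\end{corollary}

\begin{proof}
This is the strict form of \eqref{eq:cond} for the empty family. We check that the other families follow. Each cluster has $\varphi\ge DK-3$, so two or more clusters have count above $DK$. A single cluster with one anchor leaves uncovered links that contribute at least $(D-2)K+2>\delta$. One with two anchors in space leaves at least $2>\delta$. One with at least $D$ anchors has $\delta=0$.
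\end{proof}

Compared with \eqref{eq:linear}, linearization thus costs exactly $2K-2$ measurements. It also requires them to be spread more evenly. In space, for example, four anchors used $2K-1$, $K$, $1$ and $1$ times already determine the trajectory.

For networks we obtain a sampling theorem. Fix the links and let $k_e=\lfloor\rho_eK\rfloor$ with $\rho_e>0$. For bandlimited trajectories, $\rho_e$ is the rate of link $e$ in units of the Nyquist rate.

\begin{corollary}
Suppose that every group is linked to at least $D+1$ anchors, and that after deleting any one device, all others remain connected to an anchor. Suppose also that for all disjoint nonempty sets of devices $V_1,\dots,V_j$, $j\ge1$,
\begin{equation}\label{eq:rates}
\sum_{e\text{ leaves some }V_i}\min(\rho_e,2)>Dj .
\end{equation}
Then recovery is unique for all large $K$. If instead the left side is less than $Dj$ for some such sets, there are infinitely many solutions for all large $K$.
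\end{corollary}

\begin{proof}
There are finitely many families $\X$. View one as a hypergraph on all nodes, and let $V_1,\dots,V_j$ be its components that do not contain $o$. Then $\sum(\nu(X)-1)=n-j+g$, where $g\ge0$ is the number of independent cycles of its incidence graph. Hence
\[
c(\X)=K\Big(D(n-j+g)+\sum_{e\text{ uncovered}}\min(\rho_e,2)\Big)+O(1).
\]
The bracket exceeds $Dn$ unless $j=g=0$ and all links are covered. In that case, a device shared by two clusters would separate another device from $o$. So the clusters meet only at $o$, each contains whole groups with their anchors, and $c(\X)=DKn$.

For the last claim, consider the sets $V_i$ and the set of all remaining devices and anchors. Those with at least two nodes form a family whose count is less than $DKn$ for large $K$.
\end{proof}

If the graph on the nodes is $3$-edge-connected, at least $3(j+1)/2$ links leave the sets $V_i$. Then \eqref{eq:rates} holds in space with $\rho\equiv2$. So three links per device, and four anchor links in the whole network, can be enough. This makes about $3n/2$ links, whereas $n$ static devices need at least $3n$ to have finitely many solutions.

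\section{Large networks}\label{sec:large}
In a large network the slack may exceed $\gamma$, so visits need not be quiet. However, each visit that is not quiet uses up $\gamma$ units of slack, and so such visits are rare. This gives a version of Theorem~\ref{thm:main} in which $K$ does not depend on $n$. Call a cluster \emph{full} if it contains all devices and at least $D$ anchors.

\begin{theorem}[Networks of any size]\label{thm:large}
Let $K\ge300$, and suppose that at least $D+1$ anchors are used. Recovery is unique if every family $\X$ without a full cluster satisfies
\begin{equation}\label{eq:margin}
\sum_{X\in\X}(\varphi(X)-140)+\sum_{e\text{ uncovered}}\min(k_e,2K-46)>DKn .
\end{equation}
\end{theorem}

The following lemma takes the place of Lemma~\ref{lem:structure}.

\begin{lemma}[Structure with margins]\label{lem:margins}
Let $K\ge300$, let $\X$ be the bodies of $F$, and let $m$ be the number of loose links. Then
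\[
\rk F\ge\sum_{X\in\X}(\varphi(X)-140)+(2K-46)m .
\]
\end{lemma}

\begin{proof}
Give light edges weight $2$ and heavy edges weight $D$, and write $\wt$ for total weight. Let $\cost(\Gamma)$ be the number of light edges plus three times the number of bodies with an edge in $\Gamma$. Call an order of $U$ \emph{good} if the edges from each device to earlier nodes weigh at most $11$ in total. We first show that a good order implies
\begin{equation}\label{eq:good}
\rk\Phi_\Gamma\ge K\wt(\Gamma)-46\cost(\Gamma).
\end{equation}

Run the assembly. Moves (b) and (c) create at most $\cost(\Gamma)$ slack in total, so at most $\cost(\Gamma)/\gamma$ visits are not quiet. A quiet visit leaves $\wt(J)-D\tau(J)$ unchanged. Any other visit raises it by at most $11$, because the previously pending edges are sparse over the previous $J$. At the end, Lemma~\ref{lem:sparse} applies to the pending edges $C=\Gamma\setminus J$, and $s(J)+|C|\le\cost(\Gamma)$. Therefore
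\[
\rk\Phi_\Gamma=DK\tau(J)-s(J)+(2K-1)|C|
\ge K\wt(\Gamma)-\Big(1+\frac{11K}{\gamma}\Big)\cost(\Gamma).
\]
Since $\gamma\ge(K-6)/4$ and $K\ge300$, this proves \eqref{eq:good}.

Next we show, by induction on $|U|$, that a good order exists. This is clear if $U$ has at most one device. Define the \emph{degree} of a device in $U$ as the weight of its edges when it is placed last. Delete any device $v$, and apply \eqref{eq:good} to $U'=U\setminus\{v\}$ and its graph $\Gamma'$. Since $\cost\le\frac32\wt$ and the slack is nonnegative,
\[
(K-69)\wt(\Gamma')\le3K(|U'|-1),\qquad\text{so}\qquad \wt(\Gamma')\le4(|U'|-1).
\]
A body with $\nu\ge2$ nodes in $U'$ contributes $D(\nu-1)$ to the weight and at most $D\nu$ to the sum of the degrees. The degrees thus add up to at most $2\wt(\Gamma')$, and some device $u$ has degree at most $8$ in $U'$. By Lemma~\ref{lem:overlap}, restoring $v$ raises its degree by at most $3$. Appending $u$ to a good order of $U\setminus\{u\}$ gives a good order of $U$.

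The lemma follows from \eqref{eq:good} for the set of all nodes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Delete any one measurement, and take $F$ from Lemma~\ref{lem:times}. If $F$ has a full body, then $\rk F=DKn$. Otherwise, Lemma~\ref{lem:margins} and \eqref{eq:margin} show that the remaining measurements have rank $DKn$. As in the proof of Theorem~\ref{thm:main}, every solution therefore lies in the set $\mathcal R$ defined by $F=E$.

Since $\rk E\le DKn$, Lemma~\ref{lem:margins} and \eqref{eq:margin} imply that $E$ has a full body. This body is rigid, and by Lemma~\ref{lem:overlap} it contains all anchors in use. Hence $Q=I$ and $r'=r$.
\end{proof}

\subsection{Application: Minimal Schedules}
By the necessary condition in Theorem~\ref{thm:main}, applied to the empty family, unique recovery needs $N\ge DKn+1$. This bound is attained whenever the measurements are not concentrated in one part of the network.

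\begin{corollary}
Let $K\ge300$ and $N=DKn+1$, and suppose that at least $D+1$ anchors are used. If every link has at most $2K-46$ measurements, and every cluster $X$ that is not full contains at most $\varphi(X)-140$ measurements, then recovery is unique. Such schedules exist for every $n\ge3$.
\end{corollary}

\begin{proof}
Under these hypotheses, the left side of \eqref{eq:margin} is at least $N$. For an example, arrange the devices in a ring and take $D+1$ anchors. Let each device divide $DK$ measurements as evenly as possible among the anchors and the next device, and add one more measurement on any of these links. Each link gets between $150$ and $DK/(D+2)+2$ measurements.

Consider a cluster with $j$ devices that is not full. If it contains an anchor, it misses one of the links measured by its devices. It then contains at most $DKj-149$ measurements, while $\varphi\ge DKj-3$. If it contains no anchor, then $j\ge2$ and it contains at most $j$ links. These carry fewer than $DK(j-1)-143$ measurements.
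\end{proof}

We have not proved that the margins in Theorem~\ref{thm:large} can be removed, so the exact condition for $K<12n$ remains open. Some restriction on the dimension, on the other hand, is unavoidable. Suppose that two rigid parts of a network are joined only by the four links between $\{u,v\}$ and $\{u',v'\}$. Since $r_{uu'}+r_{vv'}=r_{uv'}+r_{vu'}$, these links put at most $3(2K-1)$ conditions on the relative translation. For $D=7$ the parts can therefore move, although the count $4(2K-1)$ exceeds $7K$ by almost $K$.

\end{document}
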